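# Computing Maximum Expected Utility Models from Exponential Tilts: A Threshold at Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Sandow (2003) learn a probabilistic model for an investor in a horse race by solving a low-dimensional concave dual problem, whose objective contains a sum over all horses. For logarithmic utility, it is known that this sum can be replaced by sampling from, and approximately normalizing, exponential tilts. We determine how far this extends to other utilities, for discrete models with nonnegative bets and a fixed positive regularization level. The answer is governed by the largest ratio, $\Gamma$, of the investor's certainty equivalent to the geometric mean, over lotteries that pay between one dollar and the longest odds. Bets that cost about $A$ dollars and nearly match the best worst-case performance of one dollar can be found at query cost $1+\Gamma/A$, times a factor polynomial in the dimension and the bit sizes. Conversely, cost $\Gamma/A$ is necessary, up to logarithmic factors, even with one feature. In particular, the cost is polynomial if relative risk aversion is at least one, while for every power utility with risk aversion below one, reading all the horses is nearly optimal. The same threshold appears without oracles. For these power utilities, the problem is NP-hard to approximate in a ferromagnetic Ising market, in which every tilt is tractable.

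**Keywords:** Expected Utility, Generalized Relative Entropy, Horse Race, Approximate Counting, Query Complexity

## 1. Introduction

An investor who bets on the joint default pattern of a hundred firms faces a horse race with $2^{100}$ horses. Friedman and Sandow (2003) propose to learn a model for an investor by minimizing a utility-based relative entropy, subject to approximate agreement with $J$ empirical feature means. They show that the resulting bets have the best worst-case performance relative to a benchmark, and they derive a $J$-dimensional concave dual problem, which they describe as tractable. Their treatment covers general concave utilities at once, and recovers minimum relative entropy modeling in the logarithmic case. Each evaluation of the dual objective, however, involves a sum over all horses. In this paper, we ask for which investors this enumeration can be avoided.

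For logarithmic utility, the question is well understood. Singh and Vishnoi (2014) compute maximum entropy distributions on exponentially large sets from approximate partition functions, and Straszak and Vishnoi (2019) sharpen the underlying bounds on the dual solution. Other utilities lead to models that are not exponential families. Recent work treats the related task of sampling from a *given* nonlinear tilt by means of linear ones. Moitra, Risteski and Rohatgi (2026a,b) show that low-dimensional convex tilts are tractable and that concave quadratic tilts can be NP-hard. Harris and Kolmogorov (2020) show that the cost of estimating the mass of an energy level from Gibbs samples depends on its largest probability at any temperature. These results leave open the cost of *finding* an investor's model, since an algorithm might reach good bets without estimating any hard quantity.

We determine this cost in terms of one number, $\Gamma_U$. It is the largest factor by which the investor values a lottery above the logarithmic investor of Kelly (1956). Given access to samples and approximate partition functions of the exponential tilts, we prove an upper bound linear in $\Gamma_U$ (Theorem 1) and a lower bound linear in $\Gamma_U$ (Theorem 2). Both hold for every utility satisfying the standing assumptions of Section 2.1. When relative risk aversion is bounded, they agree up to polylogarithmic factors, including the trade-off between computation and extra wealth (Corollary 1). The obstruction goes beyond a normalizing constant: with two features, a similar lower bound holds for merely ranking the horses (Theorem 3).

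It follows that the reduction from entropy maximization to counting and sampling extends to every investor who is at least as risk averse as Kelly's. It fails, almost as badly as possible, for every less risk averse power utility. For these utilities we also prove NP-hardness in a model of contagious defaults (Theorem 4).

We borrow several ideas. Running the ellipsoid method on a bounded dual follows Singh and Vishnoi. A sum-of-exponentials proposal is used by Moitra et al. (2026b). The invisibility of certain energy levels is the obstruction identified by Harris and Kolmogorov. Carlson et al. (2022) show that fixing the magnetization can make the ferromagnetic Ising model hard. Our contribution is the identification of $\Gamma_U$ and the matching bounds, which require hard races for an arbitrary utility and a cutting-plane method that tolerates heavy-tailed gradient estimates.

In Section 2, we state the query bounds and give examples. In Section 3, we discuss contagion models. The proofs are in the appendices.

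## 2. Discrete Probability Models with Many States

### 2.1 Preliminaries

There are $m$ horses. A dollar bet on horse $y$ returns $O_y=1/r_y$ if $y$ wins. We take the odds to be fair, $\sum_y r_y=1$, which only fixes the unit of wealth. We suppose that $O_y\le M$ for a known $M\ge3$. We describe bets by their payoffs $W_y\ge 0$, so that their price is $E_r[W]$.

**Assumption 1** *The utility $U:(0,\infty)\to\mathbf R$ is strictly increasing, strictly concave and twice differentiable. It is normalized by $U(1)=0$ and $U'(1)=1$, and $U(0)=U(0+)\in[-\infty,0)$.*

The relative risk aversion is $-zU''(z)/U'(z)$. The benchmark model enters through its optimal payoffs $W^0$, which have price one. We put $g_y=U(W^0_y)$. If the benchmark is $r$, then $W^0\equiv1$ and $g\equiv0$.

Each horse has a feature vector $f(y)\in\mathbf R^J$. A training sample of size $N$ has empirical measure $\tilde p$ and feature covariance $\Sigma$. For a regularization level $\alpha$, the measures consistent with the data form the set
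$$K=\{p:\ N(E_p[f]-E_{\tilde p}[f])^T\Sigma^{-1}(E_p[f]-E_{\tilde p}[f])\le\alpha\}.$$

**Assumption 2** *The payoffs $W^0_y$ are positive, $\Sigma$ is nonsingular, and $\alpha>0$.*

The worst-case outperformance of $W$, and its best value at price one, are
$$\Pi(W)=\inf_{p\in K}E_p[U(W)-g],\qquad V=\sup\{\Pi(W):E_r[W]\le1\}\ge0,$$
with the convention $0\cdot(-\infty)=0$. Friedman and Sandow (2003, Theorem 5) show that, in their setting, the bets of the Pareto optimal model attain $V$; see also Grünwald and Dawid (2004). We measure the error of an approximation in money.

**Problem 1** *(Approximate Robust Bets, Given $A\ge1$ and $0<\delta\le1$) Find $W\ge0$ with*
$$E_r[W]\le A\qquad\text{and}\qquad \Pi(W)\ge V-\delta .$$

We call such a $W$ an *$(A,\delta)$-solution*. Since $m$ is large, an algorithm outputs a *rule*, that is, a function that gives $W_y$ from $(y,f(y),g_y,O_y)$ with no further queries.

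### 2.2 Access to the Race

Let $Z(s,\beta)=E_r[e^{sg+\beta^Tf}]$. The algorithm knows $U$, $M$, $\alpha$ and the training sample.

**Definition 1** *The algorithm may make the following queries, adaptively.*

(i) *A lookup, at cost $1$, returns $(f(y),g_y,O_y)$ for a chosen horse $y$.*

(ii) *A draw, at cost $1$, returns a horse and its lookup. The horse is sampled from the tilt $r_ye^{sg_y+\beta^Tf(y)}/Z(s,\beta)$, for chosen $(s,\beta)$.*

(iii) *A count, at cost $1/\zeta$, returns some number in $[(1-\zeta)Z(s,\beta),(1+\zeta)Z(s,\beta)]$, for chosen $(s,\beta)$ and $\zeta\in(0,1]$.*

*The cost of an algorithm is its worst-case total query cost. It must succeed with probability at least $2/3$, whichever valid counts are returned.*

When the benchmark is $r$, the tilts are exactly the candidate models of the logarithmic investor. The charge for a count is lower than the usual Monte Carlo charge of $1/\zeta^2$, which only strengthens our lower bounds.

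### 2.3 The Kelly Ratio

**Definition 2** *The Kelly ratio of $U$ is*
$$\Gamma_U(M)=\max_{1\le a\le b\le M,\ 0\le t\le1}\ \frac{U^{-1}\big((1-t)U(a)+tU(b)\big)}{a^{1-t}b^t}.\tag{1}$$

The numerator is the certainty equivalent of the lottery $(a,b,t)$, which pays $b$ with probability $t$ and $a$ otherwise. The denominator is its geometric mean, which is its certainty equivalent under logarithmic utility. Clearly $1\le\Gamma_U(M)\le M$.

### 2.4 Upper and Lower Bounds

An affine change of the features alters neither $K$ nor the power of the queries. We may therefore arrange that $E_{\tilde p}[f]=0$ and $\Sigma=I$. Then $K=\{p:\|E_p[f]\|\le\eta\}$, where $\eta=\sqrt{\alpha/N}$. In these coordinates, let $R\ge2$ be a known bound on
$$\|f(y)\|,\qquad \eta,\qquad 1/\eta,\qquad U(M)-g_y,\qquad 1/\delta .$$
Thus $\log R$ plays the role of a bit size.

**Theorem 1** *Under Assumptions 1 and 2, for every $A\ge1$ and $\varepsilon\in(0,1]$, a $((1+\varepsilon)A,\delta)$-solution can be found at cost*
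$$\Big(1+\frac{\Gamma_U(M)}{A}\Big)\cdot\mathrm{poly}\Big(J,\log M,\log R,\frac1\varepsilon\Big),$$
*where the polynomial does not depend on $U$. Given $\Gamma_U(M)$, the same bound holds for the number of real arithmetic operations, including evaluations of $U$, $U'$, $U^{-1}$ and elementary functions.*

Proof: See Appendix A.

The output is a pair $(\beta,\mu)$. The payoffs are $U^{-1}(g_y+\beta^Tf(y)-\mu)$, or zero if the argument is at most $U(0)$. They therefore have the form prescribed by the connecting equation of Friedman and Sandow.

For the lower bounds, we call a race *uniform* if all $m$ horses have odds $m$ and the benchmark is $r$. We put $C_0=10^8$.

**Theorem 2** *Let $U$ satisfy Assumption 1, and let $m\ge3$ and $A\ge1$ satisfy $\Gamma_U(m)\ge C_0A\log^2m$. Let $\delta\le U'(m)$. Any algorithm that finds an $(A,\delta)$-solution in all uniform races with $m$ horses and one feature has cost at least*
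$$\frac{\Gamma_U(m)}{C_0A\log^2m}.$$
*The hard races have $N=O(\log m)$. If relative risk aversion is bounded on $(0,\infty)$ and $\delta=U'(m)$, they have $R\le m^{c}$, where $c$ depends only on $U$.*

Proof: See Appendix B.

**Corollary 1** *Suppose that relative risk aversion is bounded, $A\ge2$ and $\delta=U'(m)$. Let $Q^*$ be the optimal cost of Problem 1 over races with one feature, odds at most $m$, and $R\le m^c$, with $c$ as in Theorem 2. Then $1+Q^*$ and $1+\Gamma_U(m)/A$ agree up to a factor polylogarithmic in $m$.*

Proof: For the upper bound, apply Theorem 1 with $A/2$ and $\varepsilon=1$. The lower bound is trivial if $\Gamma_U(m)<C_0A\log^2m$, and follows from Theorem 2 otherwise. □

One might hope to learn an unnormalized model cheaply and to leave the budget equation to the investor. The optimal payoffs under a model $q$, at any wealth, are a nondecreasing function of $q_yO_y$. Even an unnormalized model therefore ranks the horses. We say that a rule assigning real scores $\phi_y$ is an *$(A,\delta)$-ranking* if some $(A,\delta)$-solution is a nondecreasing function of the score.

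**Theorem 3** *Let $U$ satisfy Assumption 1, and let $m\ge8$ and $A\ge1$ satisfy $\Gamma_U(m/8)\ge C_0A^2$. Let $\delta\le U'(m)$. Any algorithm that finds an $(A,\delta)$-ranking in all uniform races with $m$ horses and two features has cost at least $\Gamma_U(m/8)/(C_0A^2)$.*

Proof: See Appendix B.

#### 2.4.1 Example: Risk Aversion at Least One

By Equation 1, $\Gamma_U\equiv1$ if and only if $x\mapsto U(e^x)$ is concave on $[0,\infty)$. This holds if and only if relative risk aversion is at least one on $[1,\infty)$. For all such investors, Theorem 1 gives polynomial cost with $A=1$.

The same is true for multiples of $\log(z+\gamma)$ with fixed $\gamma\ge0$. Indeed, $z+\gamma\le(1+\gamma)z$ for $z\ge1$, so $\Gamma_U\le1+\gamma$.

#### 2.4.2 Example: Power Utility

Let
$$U(z)=\frac{z^{1-\kappa}-1}{1-\kappa}.\tag{2}$$
The case $\kappa\ge1$ is covered above. For $0<\kappa<1$, the lottery $(1,M,1/\log M)$ has geometric mean $e$, and it shows that
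$$\Gamma_U(M)\ge\frac{M}{e(\log M)^{1/(1-\kappa)}}.$$
For constant $A$, both betting and ranking therefore cost at least $m/\mathrm{polylog}(m)$, whereas $m$ lookups reveal the whole race. The cost jumps from polylogarithmic to nearly linear in $m$ as $\kappa$ falls below one.

For Equation 2, the log certainty equivalent of optimal betting under $p$ is the Rényi divergence of order $1/\kappa$ of $p$ from $r$ (see Bleuler et al., 2019). The threshold thus separates orders at most one from orders above one.

#### 2.4.3 Example: An Intermediate Utility

Let $U$ be the normalization of $\log^2(z+e)$. Its relative risk aversion tends to one as $z\to\infty$. For a lottery $W\in[1,M]$, put $X=\log(W+e)$ and $\bar X=\log(M+e)$. Up to a bounded term, the logarithm of the ratio in Equation 1 is
$$\sqrt{E[X^2]}-E[X]\le\sqrt{\bar X E[X]}-E[X]\le\bar X/4 .$$
The lottery $(1,M,1/4)$ attains this bound up to a bounded term. Hence $\Gamma_U(M)=\Theta(M^{1/4})$, and the cost in Corollary 1 is $m^{1/4+o(1)}$ for constant $A$. Matching the logarithmic investor's risk aversion in the limit is not enough for tractability.

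## 3. Contagion Models

In this section, we show that the threshold persists in an explicit market, where an algorithm can use the full description of the odds.

### 3.1 Preliminaries

**Definition 3** *A contagion race is given by a graph on $n$ firms, rationals $\lambda,\theta\in(0,1]$, a training sample with $\Sigma>0$, and a rational $\alpha>0$. The horses are the sets $S$ of defaulting firms, and*
$$r_S\propto\lambda^{|S|}\theta^{\mathrm{cut}(S)},$$
*where $\mathrm{cut}(S)$ counts the edges leaving $S$. The benchmark is $r$, and the only feature is $|S|$. We write $\Lambda$ for the bit length of this description.*

Every tilt of $r$ is a ferromagnetic Ising model with a uniform external field.

### 3.2 Tractability and Hardness

**Theorem 4** (i) *If relative risk aversion is at least one on $[1,\infty)$, then a $(1+\varepsilon,\delta)$-solution of a contagion race can be found, with probability at least $3/5$, in $\mathrm{poly}(\Lambda,1/\varepsilon,\log(1/\delta))$ operations, counted as in Theorem 1.*

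(ii) *Fix a power utility with $0<\kappa<1$, fix $c\in(0,1)$, and put $A=\exp(\Lambda^c)$. For contagion races, it is NP-hard to approximate the robust certainty equivalent $U^{-1}(V)$ within a factor $A$. It is also NP-hard to compute an $(A,1)$-solution, given as a table of payoffs indexed by $|S|$.*

Proof: See Appendix C.

### 3.3 Summary and Scope

The tools that solve the logarithmic investor's problem also solve that of any other investor, with an overhead given by the Kelly ratio, and this overhead cannot be substantially reduced. Our results concern one Pareto optimal model, at a fixed $\alpha>0$, in the unconditional discrete setting. Theorems 2 and 3 do not cover exact evaluation of partition functions at unit cost. We prove hardness without oracles only for power utilities.

## Appendix A. Proof of Theorem 1

We take $\varepsilon\le1/5$ and obtain price $(1+5\varepsilon)A$; rescaling $\varepsilon$ gives the theorem. We write
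$$\Gamma=\Gamma_U(M),\qquad T=\max(1,\Gamma/A),\qquad L=\lceil\log M\rceil,\qquad d=J+1.$$

Let $\psi$ be $U^{-1}$, extended by $0$ at and below $U(0)$ and by $+\infty$ at and above $U(\infty)$. This function is convex, nonnegative and nondecreasing. For $x=(\beta,\mu)\in\mathbf R^d$, we define
$$G_y(x)=g_y+\beta^Tf(y)-\mu,\qquad c(x)=E_r[\psi(G(x))],\qquad h(x)=-\mu-\eta\|\beta\|.$$
If $c(x)<\infty$, the payoffs $\psi(G_y(x))$ have price $c(x)$. Since $U(\psi(z))\ge z$, their worst-case outperformance is at least $h(x)$. It therefore suffices to find $x$ with $c(x)\le(1+5\varepsilon)A$ and $h(x)\ge V-\delta$.

### A.1 A Ball of Good Points

**Lemma 1** *There is a ball $\mathcal B\subset\{\|x\|\le3R^2\}$, of radius at least $1/(16R^2)$, all of whose points $X$ satisfy*
$$c(X)\le1,\qquad \max_yG_y(X)\le U(M)-\delta/4,\qquad h(X)\ge V-\delta.$$

Proof: Mixing nearly optimal payoffs with a small multiple of $W^0$, and using concavity, we obtain $W>0$ with $E_r[W]\le1$ and $\Pi(W)\ge V-\delta/4$. Note that $W_y\le O_y\le M$. Put $\varphi=U(W)-g\le R$. Since $\tilde p$ is strictly feasible for $K$, Lagrange duality gives
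$$\Pi(W)=\max_\beta\Big\{\min_y\big(\varphi_y-\beta^Tf(y)\big)-\eta\|\beta\|\Big\}.$$
Let $\beta^*$ be a maximizer, let $-\mu^*$ be the inner minimum at $\beta^*$, and put $x^*=(\beta^*,\mu^*)$. Then $G_y(x^*)\le U(W_y)$ for all $y$, and $h(x^*)=\Pi(W)\ge-1$.

Averaging under $\tilde p$ gives $-\mu^*\le E_{\tilde p}[\varphi]\le R$. It follows that $|\mu^*|\le R$ and $\eta\|\beta^*\|\le R+1$, so $\|x^*\|\le2R^2$.

Let $\mathcal B$ have center $(\beta^*,\mu^*+3\delta/8)$ and radius $\delta/(16R)$. On $\mathcal B$, the functions $G_y$ and $h$ are within $\delta/8$ of their values at the center. Hence $G_y(X)\le U(W_y)-\delta/4$ and $h(X)\ge V-\delta$. The first inequality gives the two remaining claims. □

### A.2 Testing the Budget

**Lemma 2** *One can compute at most $L+1$ affine functions $\chi_j$ on $\mathbf R$ such that $\omega=\sum_je^{\chi_j}$ satisfies*
$$\psi(z)/\Gamma\le\omega(z)\le3L(1+\psi(z))\qquad\text{for all }z\le U(M).$$

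Proof: Let $w_i=M^{i/L}$ for $i=0,\dots,L$. Let $\chi$ be the lower convex envelope of the points $(U(w_i),\log w_i)$. For the $\chi_j$, take the zero function and the affine pieces of $\chi$. There are at most $L$ pieces, and their slopes are positive.

If $z\le0$, then $\psi(z)\le1\le\omega(z)\le L+1$.

If $U(w_i)\le z\le U(w_{i+1})$, then $\chi(z)\le\log w_{i+1}\le1+\log\psi(z)$. Every piece lies below $\chi$, so $\omega(z)\le1+eL\psi(z)$. Moreover, $(z,\chi(z))$ lies on a segment joining two points $(U(a),\log a)$ and $(U(b),\log b)$. Thus $e^{\chi(z)}$ is the geometric mean of a lottery with certainty equivalent $\psi(z)$. By Equation 1, $\omega(z)\ge e^{\chi(z)}\ge\psi(z)/\Gamma$. □

**Lemma 3** *Suppose that $\max_yG_y(x)\le U(M)$. After counts of total cost $O(L/\varepsilon)$, one can run independent tests, each using $n$ draws, with the following properties. A test either accepts, in which case we put $\ell\equiv0$, or returns an affine function $\ell$ with $\ell(x)=1+\varepsilon$. Moreover,*

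(i) *$E[\ell(X)^+]\le c(X)$ for every fixed $X$;*

(ii) *if $c(x)>(1+5\varepsilon)A$, the test accepts with probability at most $\exp(-\varepsilon^2n/(15LT))$.*

Proof: Each measure proportional to $r_ye^{\chi_j(G_y(x))}$ is a tilt in the sense of Definition 1. Let $Z_j=E_r[e^{\chi_j(G(x))}]$. Rescaled counts with $\zeta=\varepsilon/2$ give numbers $\hat Z_j\in[(1-\varepsilon)Z_j,Z_j]$. Put $\hat Z=\sum_j\hat Z_j$.

Choose $j$ with probability $\hat Z_j/\hat Z$, and draw a horse from tilt $j$. Write $\omega_y$ and $\psi_y$ for the values of $\omega$ and $\psi$ at $G_y(x)$. The law $\pi$ of the horse satisfies
$$(1-\varepsilon)r_y\le\hat Z\pi_y/\omega_y\le r_y.\tag{3}$$

Put $e_y=\min(\psi_y,T\omega_y)$. Let $\ell_y$ be a supporting affine function of $X\mapsto\psi(G_y(X))$ at $x$, multiplied by $e_y/\psi_y$; if $\psi_y=0$, let $\ell_y\equiv0$. Then $\ell_y(x)=e_y$, and $\ell_y(X)^+\le\psi(G_y(X))$ for all $X$. Draw $y_1,\dots,y_n$ from $\pi$ and form
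$$\bar\ell=\frac1n\sum_{i=1}^n\frac{\hat Z}{\omega_{y_i}}\,\ell_{y_i}.$$
The test accepts if $\bar\ell(x)\le1+\varepsilon$. Otherwise it returns $\ell=(1+\varepsilon)\bar\ell/\bar\ell(x)$. In both cases $\ell^+\le\bar\ell^+$, so (i) follows from Equation 3.

For (ii), Lemma 2 gives $e_y\ge\psi_y/A$, so $\bar e:=E_r[e_y]>1+5\varepsilon$. Either $e_y=\psi_y$ or $e_y\ge\omega_y$, and in both cases $\omega_y\le3L(1+e_y)$. Hence $\hat Z\le6L\bar e$. The $n$ terms averaged in $\bar\ell(x)$ therefore lie in $[0,6LT\bar e]$, and by Equation 3 their mean is at least $(1-\varepsilon)\bar e$.

For $\varepsilon\le1/5$ we have $1+\varepsilon\le(1-\varepsilon)^2(1+5\varepsilon)$. Acceptance thus requires the average to be at most $1-\varepsilon$ times its mean. By the multiplicative Chernoff bound, this has probability at most $\exp(-\varepsilon^2(1-\varepsilon)n/(12LT))$, which proves (ii). □

### A.3 The Algorithm

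Lemma 3 controls the value of $\ell$ at $x$, but its slope may have heavy tails. We therefore treat steep and shallow test functions differently.

We use the shallow-cut lemma (Grötschel et al., 1988, Section 3.3). Let $\mathcal E\subset\mathbf R^d$, $d\ge2$, be an ellipsoid with center $x$. Let $\ell$ be affine and nonconstant, and put $\sigma(\ell)=\max_{\mathcal E}\ell-\ell(x)$. Then
$$\mathcal E\cap\{\ell\le\ell(x)+\sigma(\ell)/(2d)\}$$
lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20d)}\mathrm{vol}(\mathcal E)$. This also covers cuts through $x$.

We set
$$I=\big\lceil20d\,(d\log(48R^4)+\log12)\big\rceil,\qquad \rho=\frac1{16I},\qquad B=\frac{8d}{\varepsilon\rho},$$
$$k=\Big\lceil\frac{2(B+2)^2}{\varepsilon^2}\log\frac1\rho\Big\rceil,\qquad n=\Big\lceil\frac{15LT}{\varepsilon^2}\log\frac k\rho\Big\rceil.$$
Starting from the ball $\{\|x\|\le3R^2\}$, we perform $I$ rounds. In each round, the first applicable step below selects a half-space, and we update the ellipsoid. Let $x$ be the current center.

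1. Draw $y$ from the tilt proportional to $r_ye^{sG_y(x)}$, where $s=(4/\delta)\log(M/\rho)$. If $G_y(x)>U(M)-\delta/4$, keep $\{X:G_y(X)\le G_y(x)\}$.
2. Run $k$ tests at $x$, obtaining $\ell_1,\dots,\ell_k$. If one accepts, record $x$ and keep $\{X:u^T(X-x)\ge0\}$, where $u$ is a supergradient of $h$ at $x$.
3. Call $i$ steep if $\sigma(\ell_i)>B$. If at least $\varepsilon k/4$ indices are steep, choose one uniformly at random and keep $\{\ell_i\le\ell_i(x)+\sigma(\ell_i)/(2d)\}$.
4. Otherwise, put $\ell=\frac1k\sum_{i\text{ not steep}}\ell_i$. Then $\ell(x)\ge(1+\varepsilon)(1-\varepsilon/4)>1+\varepsilon/2$. Keep a half-space that has $x$ on its boundary and contains $\{\ell\le1+\varepsilon/2\}$.

The normals in Steps 1 and 2 are nonzero, because their $\mu$-component is $-1$. If a test draws a horse with $G_y(x)>U(M)$, we cut as in Step 1 instead. At the end, we output the recorded point with the largest $h$. The query cost is $O(I(kn+L/\varepsilon))$, which is $T$ times a polynomial, and so is the operation count.

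For the analysis, let $X$ be uniform on $\mathcal B$ and independent of the algorithm. Conditionally on $X$ and on the past, each of the following four events has probability at most $\rho$ in a given round.

(a) *Some horse has $G_y(x)>U(M)$, but Step 1 does not apply.* That horse has $r_y\ge1/M$, so the probability is at most $Me^{-s\delta/4}=\rho$. In (b)–(d), we consider only rounds with $\max_yG_y(x)\le U(M)$, where Lemma 3 applies.

(b) *A point with $c(x)>(1+5\varepsilon)A$ is recorded.* This follows from Lemma 3(ii) and a union bound over the $k$ tests.

(c) *Step 3 removes $X$.* The chosen index must have $\ell_i(X)>B/(2d)$. By Lemma 3(i) and Markov's inequality, the expected number of such indices is at most $2dk/B$. The choice is made among at least $\varepsilon k/4$ indices, so the probability is at most $8d/(\varepsilon B)=\rho$.

(d) *$X$ is in the current ellipsoid, and Step 4 removes it.* Indices that are not steep have $\ell_i(X)\le B+2$. Hence
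$$\frac1k\sum_{i=1}^k\min\big(\ell_i(X)^+,B+2\big)\ge\ell(X)>1+\varepsilon/2 .$$
The summands are independent, lie in $[0,B+2]$, and have mean at most one. Hoeffding's inequality bounds the probability by $\rho$.

The final ellipsoid has volume at most $\mathrm{vol}(\mathcal B)/12$, so it contains $X$ with probability at most $1/12$. With probability at least $1-4I\rho-1/12=2/3$, therefore, none of (a)–(d) ever occurs and $X$ is removed in some round.

By Lemma 1, Step 1 never removes $X$. Its first removal thus occurs in Step 2, at a recorded point with $h(x)>h(X)\ge V-\delta$. Every recorded point has $c(x)\le(1+5\varepsilon)A$, so the output has both required properties. □

## Appendix B. Proofs of Theorems 2 and 3

All races in this appendix are uniform, so $g\equiv0$.

### B.1 Hiding Horses

Fix a *reference race*. Suppose that it has a set $F$ of at least $m/2$ horses that share one feature vector and do not occur in the training sample. Let $\nu\ge2/m$, and let $u_1,u_2$ be points with
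$$e^{\beta^Tu_i}\le\nu\sum_ye^{\beta^Tf(y)}\qquad\text{for all }\beta.\tag{4}$$
To obtain a *planted race*, we choose uniformly random disjoint sets $P_1,P_2\subset F$ of prescribed sizes, and change the features on $P_i$ to $u_i$. One of the sets may be empty. We put $P=P_1\cup P_2$ and $\tau=|P|\nu$.

To verify Equation 4, suppose that $u=\sum_j\lambda_jf_j$ is a convex combination of feature vectors, where $f_j$ is carried by $m_j$ horses. A maximum dominates a weighted geometric mean, so
$$\sum_ye^{\beta^Tf(y)}\ge\max_j\,m_je^{\beta^Tf_j}\ge e^{\beta^Tu}\prod_jm_j^{\lambda_j}.\tag{5}$$

**Lemma 4** *Consider an algorithm of cost at most $Q$, where $\tau Q\le1/2$. There are valid count answers and a coupling under which, with probability at least $1-2\tau Q$, its output on the planted race equals a random rule that is independent of $(P_1,P_2)$. The law of this rule does not depend on the planted sizes.*

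Proof: If $Q<1$, there are no queries and the claim is trivial. Let $Q\ge1$, and let $Z^0$ and $Z$ be the reference and planted partition functions.

Planting removes a fraction at most $|P|/|F|\le\tau$ of the weight. By Equation 4, it adds a fraction at most $\tau$. Hence $|Z-Z^0|\le\tau Z^0\le2\tau Z\le Z/Q$. Every affordable count has $\zeta\ge1/Q$, so $Z^0$ is a valid answer to it.

Run the algorithm on the reference race with these answers, independently of $(P_1,P_2)$. Stop it with an arbitrary output if its cost is about to exceed $Q$. We let the planted run copy this run for as long as possible.

Each horse that the reference run looks up or draws lies in $P$ with probability at most $|P|/|F|\le\tau$. For a horse outside $P$, the probability of being drawn in the planted race is $Z^0/Z$ times its reference probability. We can therefore give the planted run the same horse with probability $\min(1,Z^0/Z)\ge1-\tau$. There are at most $Q$ queries, so the runs separate with probability at most $2\tau Q$. □

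### B.2 Proof of Theorem 2

Put $\Gamma=\Gamma_U(m)$ and $\xi=1/(4\log m)\le1/4$.

**The lottery.** We first find a lottery $(a,b,t)$, with certainty equivalent $w$ and geometric mean $v$, such that
$$1\le a<w<b\le(1-\xi)m,\qquad w\le\xi m/4,\qquad w/v\ge\xi\Gamma/16.\tag{6}$$
Let $(a,b_0,t_0)$ attain $\Gamma$. Then $b_0/a\ge\Gamma\ge2$. Put $b=(1-\xi)b_0$. By concavity,
$$U(b)-U(a)\ge(1-2\xi)\big(U(b_0)-U(a)\big).$$
Let $t'=\min(1,t_0/(1-2\xi))$, so that $t'\le t_0+4\xi$. The lottery $(a,b,t')$ has at least $3/4$ of the original certainty equivalent, and at most $m^{4\xi}=e$ times the original geometric mean. Its ratio is therefore at least $\Gamma/4$.

Now lower $t'$ until the certainty equivalent has been multiplied by $\xi/4$, and call the result $t$. This is possible because $\xi\Gamma/16>1$. The geometric mean does not increase, so Equation 6 holds. The hypothesis on $\Gamma$ also gives $w\ge w/v\ge30A$.

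**The races.** We give each horse a *nominal payoff* $z_y$, and we let $f(y)=U(z_y)$. The reference race has

- $m_a=\lfloor\xi m/(4a)\rfloor\ge\xi m/(8a)$ horses with nominal payoff $a$;
- $m_b=\lfloor(1-\xi)m/b\rfloor\ge\xi m/(8b)$ horses with nominal payoff $b$;
- the set $F$ of all remaining horses, with nominal payoff $\xi/4$.

Since $b\ge30$, we have $|F|\ge m/2$. Planted horses have nominal payoff $w$. As $U(w)=(1-t)U(a)+tU(b)$, Equation 5 allows us to take $\nu=8v/(\xi m)$. The *light* race has one planted horse. The *heavy* race has $k=\lceil14Am/w\rceil$ planted horses, where $k\le15Am/w\le m/2$.

We have $(b/a)^{1-t}=b/v\ge e$, so $1-t\ge1/\log m$. Let $N=\lceil2\log m\rceil$. The training sample consists of one $a$-horse and $N-1$ copies of a $b$-horse. With $\Delta=U(b)-U(a)$, its feature mean $\bar f$ satisfies $\bar f-U(w)\ge\Delta/(2\log m)$. We choose $\alpha$ so that
$$K=\{p:\ U(w)\le E_p[f]\le2\bar f-U(w)\}.$$

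**What a solution must do.** In the light race, the nominal payoffs have price at most $(1-\xi)+3\xi/4\le1$. Their utility is $f$, so $V\ge U(w)$. The point mass on the planted horse belongs to $K$, and $\delta\le U'(m)\le U(w)-U(w/2)$. A solution must therefore pay at least $w/2$ on the planted horse.

In the heavy race, a solution has price at most $A$. It can pay $w/2$ or more on at most $2Am/w\le k/7$ horses.

Fix a rule. Let $\sigma$ be the fraction of the labels in $F$ on which it pays at least $w/2$ when shown the feature $U(w)$. Over the random planting, it succeeds in the light race with probability at most $\sigma$. To succeed in the heavy race, it must pay less than $w/2$ on at least $6k/7$ planted horses. By Markov's inequality, this has probability at most $\frac76(1-\sigma)$. The two success probabilities sum to at most $7/6$.

A correct algorithm has success probabilities that sum to at least $4/3$. By Lemma 4, either $k\nu Q>1/2$ or $4/3\le7/6+4k\nu Q$. In both cases,
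$$Q\ge\frac1{24k\nu}\ge\frac{\xi w}{2880\,Av}\ge\frac{\xi^2\Gamma}{46080\,A}\ge\frac{\Gamma}{C_0A\log^2m}.$$

**The bit size.** The sample standard deviation is $\Delta\sqrt{N-1}/N$, so both $\eta$ and $1/\eta$ are $O(\log m)$. We also have $\Delta\ge U'(m)$, $U(m)\le m$ and $|f|\le\max(m,U'(\xi/4))$. If relative risk aversion is at most $\bar\kappa$, then $U'(m)\ge m^{-\bar\kappa}$ and $U'(\xi/4)\le(4/\xi)^{\bar\kappa}$. A single bound $R=m^c$ therefore serves for all these races. □

### B.3 Proof of Theorem 3

**The lottery.** Put $\Gamma=\Gamma_U(m/8)$ and $D=448A$, so that $D<\Gamma$. Let $(a,b,t)$ attain $\Gamma$. Define
$$z(s)=U^{-1}\big((1-s)U(a)+sU(b)\big),\qquad v(s)=a^{1-s}b^s,\qquad w=z(t).$$
Then $0<t<1$ and $w=\Gamma v(t)>Da$. Choose $t_0\in(0,t)$ with $z(t_0)=w_0:=w/D$, and put $t_1=2t-t_0$.

Since $t$ maximizes $z/v$, we have $v(t)/v(t_0)\le D$. Therefore
$$v(t_1)=v(t)^2/v(t_0)\le Dv(t)<w<b.\tag{7}$$
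It follows that $t_1<1$. We put $w_1=z(t_1)$, so that $U(w_0)+U(w_1)=2U(w)$.

**The races.** Each horse now has a pair of nominal payoffs, and its two features are their utilities. The reference race has

- $\lfloor m/(8a)\rfloor$ horses of type $(a,a)$;
- $\lfloor m/(8b)\rfloor$ horses of each of the types $(a,b)$, $(b,a)$ and $(b,b)$;
- the set $F$ of all remaining horses, at least $m/2$ of them, of type $(1/8,1/8)$.

Let $u_1$ and $u_2$ be the feature vectors of the types $(w_0,w_1)$ and $(w_1,w_0)$. The point $u_1$ is the convex combination of the features of $(b,b)$, $(a,b)$ and $(a,a)$ with weights $t_0$, $t_1-t_0$ and $1-t_1$. The point $u_2$ is symmetric. By Equation 5, we may take $\nu=16v(t_1)/m$.

For $i=1,2$, race $i$ has $k=\lfloor m/(8w_0)\rfloor$ *heavy* horses planted at $u_i$, and one *light* horse planted at the other point. We have $k\ge m/(16w_0)=28Am/w$ and $k+1\le m/(4w_0)$. By Equation 7,
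$$\tau=(k+1)\nu\le4D^2/\Gamma.$$

**The data.** Let $\Delta=U(b)-U(a)$ and $e_0=U(w)-U(w/2)$. The first-order condition for $t$ reads $\Delta=wU'(w)\log(b/a)$. Hence $e_0\ge wU'(w)/2\ge\Delta/(2\log m)$.

Let $n=\lceil6\log m\rceil$, and choose $j\in\{1,\dots,n-1\}$ with $|j/n-t|\le1/n$. We take a sample of size $n^2$ from the four types built from $a$ and $b$, in which the two coordinates are independent and each equals $b$ with frequency $j/n$. Then $\Sigma$ is a positive multiple of the identity, and each sample mean is within $e_0/3$ of $U(w)$.

We choose $\alpha$ so that the admissible feature means form a disc of radius $e_0/2$. This disc contains $(U(w),U(w))$, and both coordinates exceed $U(w/2)$ throughout it.

**What a ranking must do.** In race $i$, pay each horse its $i$th nominal payoff. Each of the seven groups of horses costs at most $1/8$, so $V\ge U(w/2)$. Since $\delta\le U'(m)\le U(w/2)-U(w/4)$, every solution $W$ has $\Pi(W)\ge U(w/4)$.

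At most $4Am/w\le k/7$ horses receive $w/4$ or more, so some heavy horse receives less. The equal mixture of that horse and the light horse has feature mean $(U(w),U(w))$, and so belongs to $K$. The light horse must therefore receive more than $w/4$. If $W$ is a nondecreasing function of the score, it follows that at least $6k/7$ heavy horses score strictly below the light horse.

Fix a score rule $\phi$, and let $(y,y')$ be a uniformly random pair of distinct labels in $F$. By Markov's inequality, the rule succeeds in race 1 with probability at most
$$\tfrac76\Pr[\phi(y,u_1)<\phi(y',u_2)].$$
In race 2, the same bound holds with the strict inequality reversed. The two bounds sum to at most $7/6$. As in Section B.2, Lemma 4 gives
$$Q\ge\frac1{24\tau}\ge\frac{\Gamma}{96D^2}\ge\frac{\Gamma}{C_0A^2}.\qquad\square$$

## Appendix C. Proof of Theorem 4

(i) We use two known results on the ferromagnetic Ising model with a uniform field, which hold on every graph and at every temperature. Its partition function has a fully polynomial randomized approximation scheme (Jerrum and Sinclair, 1993). It can also be sampled in polynomial time to within inverse-polynomial total variation error (Randall and Wilson, 1999).

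A tilt replaces $\lambda$ by $\lambda e^\beta$, so these results implement counts and draws. The algorithm of Appendix A uses only $f$ and $g$ at the horses it draws, and never their odds. We have $\Gamma_U\equiv1$, and $\log M$ and $\log R$ are polynomial in $\Lambda$ and $\log(1/\delta)$. Theorem 1 therefore makes polynomially many queries. We implement them with total error probability at most $1/15$, which leaves success probability at least $3/5$.

(ii) We reduce from minimum bisection, which is NP-hard (Garey et al., 1976). Given a graph on $n=2k\ge4$ vertices, this problem asks for $c^*=\min_{|S|=k}\mathrm{cut}(S)$.

For an integer $P$ to be chosen, let $\theta=2^{-P}$ and $\lambda=2^{-n}\theta^{n^2}$. The training sample consists of two sets, of sizes $k$ and $k+2$, and $\alpha=2$. Then $\Sigma=1$ and
$$K=\{p:\ k\le E_p|S|\le k+2\}.$$

The normalizing constant of $r$ lies in $[1,1+2^n\lambda]\subset[1,2]$. Hence $r_*=r\{|S|=k\}$ satisfies
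$$\tfrac12\lambda^k\theta^{c^*}\le r_*\le2^n\lambda^k\theta^{c^*}.\tag{8}$$
The sets with more than $k$ elements have total weight at most $2^n\lambda^{k+1}=\lambda^k\theta^{n^2}$, which is at most the weight of any one set of size $k$. Thus $r\{|S|\ge k\}\le2r_*$.

Let $w^*=U^{-1}(V)$, and note that $w^*\ge1$. The measure $r(\cdot\mid|S|=k)$ lies in $K$, so Jensen's inequality gives $w^*\le1/r_*$. For a lower bound, consider
$$W_S=w\,\big((|S|-k+1)^+\big)^{1/(1-\kappa)},\qquad w=\frac1{2n^{1/(1-\kappa)}r_*}.$$
These payoffs have price at most one. For every $p\in K$,
$$E_p[W^{1-\kappa}]\ge w^{1-\kappa}E_p[\,|S|-k+1\,]\ge w^{1-\kappa}.$$
Hence $w^*\ge w$. Together with Equation 8, this gives
$$\log_2w^*=\log_2(1/r_*)+O(\log n)=k\log_2(1/\lambda)+Pc^*+O(n),\tag{9}$$
with constants that depend only on $\kappa$.

The input length is $\Lambda=O(n^2P)$. Take $P=n^j$, where $j\ge2$ is a fixed integer with $(j+2)c<j$. Then $n+\log A=o(P)$. For large $n$, Equation 9 recovers $c^*$ by rounding from any factor-$A$ approximation of $w^*$.

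Finally, let $W_k$ be the entry for $|S|=k$ in an $(A,1)$-solution. The price bound gives $W_k\le A/r_*$. Point masses on sets of size $k$ belong to $K$, so $U(W_k)\ge V-1$. That is,
$$W_k^{1-\kappa}\ge(w^*)^{1-\kappa}-(1-\kappa)\ge\kappa\,(w^*)^{1-\kappa}.$$
Therefore $\log_2W_k=\log_2w^*+o(P)$, and $W_k$ also determines $c^*$. □
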